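\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{plain}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{How little dependence can force a common ancestor?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steudel and Ay showed that strongly dependent observations have, in every Bayesian net that contains them, an ancestor common to many of them. We ask how \emph{weak} the dependence can be and still force a common ancestor of three observations. For $n$ unbiased bits, we prove that the least multi-information at which this can happen is
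$$
2^{-(1+o(1))\,n\log^* n},
$$
where $\log^*$ is the iterated logarithm. Below this threshold, every distribution is generated exactly by a net in which each node is an ancestor of at most two observations. Above it there are distributions for which no such net exists, although any third of their variables are mutually independent. We also determine the rate of decay of cumulants that makes common ancestors of three variables unnecessary for every $n$. Both thresholds stay the same if pairs of observations may share entangled quantum states.
\end{abstract}

\section{Introduction}

Suppose that random variables $X_1,\ldots,X_n$ are observed, and that they belong to a larger system whose causal structure is an unknown directed acyclic graph (DAG). Under the causal Markov condition the whole system is a Bayesian net\,\cite{pearl}. The observed distribution does not determine this net, but it may determine some of its features. The oldest example is Reichenbach's principle\,\cite{reichenbach}: if every node is counted among its own ancestors, then two dependent variables have a common ancestor.

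Steudel and Ay\,\cite{SA} extended the principle to more than two variables. They measure dependence by the multi-information
$$
I(X_1,\ldots,X_n)=\sum_{i=1}^n H(X_i)-H(X_1,\ldots,X_n).
$$
For unbiased bits, their theorem says that $I>(1-1/c)n$ implies a common ancestor of more than $c$ observations. In particular, $I>n/2$ implies a common ancestor of three. They point out that the condition is not necessary. They also observe that a pure interaction among all $n$ variables, however strong, can be produced by ancestors of pairs.

This raises a question about the other end of the scale. Any positive amount of dependence forces a common ancestor of two observations. How much is needed before a common ancestor of three \emph{can} be forced? Below that amount no method of inference will establish such an ancestor, even with exact knowledge of the distribution. Our main result is the following answer.\\

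\noindent{\bf Threshold for common causes (informal version).}
{\em The least dependence among $n$ unbiased bits that can force a common ancestor of three of them is $2^{-(1+o(1))n\log^* n}$.}\\

\noindent Here $\log^* n$ is the number of times the binary logarithm has to be applied to $n$ to reach a number that is at most one. An exponentially small upper bound follows easily from a known inequality (Section \ref{secDisc}). The result shows that the threshold lies below every exponential, and it identifies the leading constant in the exponent.

The iterated logarithm has a simple origin. To produce an arbitrary pattern of weak interactions, the mechanism of some variable has to collect about $n$ bits of information on the others. When ancestors are shared by pairs only, this information must pass through about $\log^* n$ layers of intermediate variables. Each layer reduces the attainable correlations by a factor $2^{n/2}$, and multi-information is quadratic in small correlations.

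In the next section we describe nets without common ancestors of three observations in terms of independent sources. Section \ref{secMain} contains the two bounds and the resulting threshold. In Section \ref{secApp} we draw conclusions about interactions of high order and about quantum sources. Earlier work is discussed in Section \ref{secDisc}, and the two longer proofs are given in the appendices.

\section{Pairwise explanations and independent sources}

Logarithms are binary and $[n]=\{1,\ldots,n\}$. With $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$ we have $\log^* x=\min\{k: x\leq \tau_k\}$. The observations take values in $\{-1,1\}$, and we write $x_T=\prod_{i\in T}x_i$. Their distribution $p$ is determined by its \emph{moments} $m(T)=\E X_T$, since $p(x)=2^{-n}\sum_{T\subseteq[n]}m(T)x_T$. The \emph{cumulants} $\kappa(S)$, for non-empty $S$, are related to the moments by
\begin{equation}\label{eqCum}
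m(T)=\sum_{\pi}\prod_{S\in\pi}\kappa(S),\qquad
\kappa(T)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}m(S),
\end{equation}
where $\pi$ runs over the partitions of $T$.

\begin{Def}[pairwise explanation]$ $\\
A \emph{pairwise explanation} of $p$ is a finite Bayesian net that contains $X_1,\ldots,X_n$ as nodes, with joint distribution $p$, and in which no three of them have a common ancestor. Unobserved nodes may take values in arbitrary standard Borel spaces. For $n\geq 3$, let $\varepsilon(n)$ be the infimum of $I(X_1,\ldots,X_n)$ over all distributions of $n$ unbiased bits that have no pairwise explanation.
\end{Def}

\noindent It is convenient to work with the following larger class of models. Throughout, $\|\cdot\|$ applied to a random variable denotes the $L^2$-norm.

\begin{Def}[pair model]$ $\\
A \emph{pair model} $f$ on a finite set $W$ consists of independent random variables $U_{ij}=U_{ji}$, one for each pair of distinct $i,j\in W$, and real functions $f_i$ of $(U_{ij})_{j\neq i}$ with $\|f_i\|\leq 1$. The $U_{ij}$ are called \emph{sources}, and the moments of the model are
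$$
m_f(T)=\E\prod_{i\in T}f_i\qquad (T\subseteq W).
$$
The model is \emph{bounded} if $|f_i|\leq 1$ for all $i$.
\end{Def}

\noindent The moments exist by Lemma \ref{lemL2} below. The reduction of general nets to independent sources is standard\,\cite{evans16}.

\begin{Lem}[reduction to sources]$ $\label{lemSources}\\
A distribution has a pairwise explanation if and only if its moments are those of a bounded pair model.
\end{Lem}
\noindent Proof: Write each node of a pairwise explanation as a function of its parents and of its own independent noise variable. Let $U_{ij}$ consist of the noise variables of the common ancestors of $X_i$ and $X_j$. These collections are disjoint, and $X_i$ is a function of $(U_{ij})_{j\neq i}$ and of noise that affects no other observation. Averaging $X_i$ over the latter gives $f_i$. Conversely, given a bounded pair model, make $X_i$ a child of the nodes $U_{ij}$, with conditional mean $f_i$. $\Box$

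\begin{Lem}[bounds in $L^2$]$ $\label{lemL2}\\
Let $g_1,\ldots,g_k$ be square-integrable functions of finitely many independent variables, each of which is an argument of at most two of the functions.
\begin{enumerate}
\item[$(i)$] $\E|g_1\cdots g_k|\leq\prod_i\|g_i\|$.
\item[$(ii)$] If each variable in a collection $V$ is an argument of at most one $g_i$, then $\|\E[g_1\cdots g_k\,|\,V]\|\leq\prod_i\|g_i\|$.
\item[$(iii)$] Let $V,V'$ be independent, let $\|K(V,V')\|\leq 1$ and let $q$ be a positive integer. Then the operator $\phi\mapsto\E[K\phi\,|\,V']$ from $L^2(V)$ to $L^2(V')$ has norm at most $q^{-1/2}$ on the orthogonal complement of a subspace of dimension at most $q$.
\end{enumerate}
\end{Lem}
\noindent Proof: Part $(i)$ is Finner's inequality\,\cite{finner} with all exponents equal to two. Part $(ii)$ follows by applying $(i)$ with a test function of $V$ as an additional factor. In $(iii)$, the squared singular values of the operator sum to $\|K\|^2\leq1$, so all but the $q$ largest are at most $1/q$. $\Box$\\

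\noindent We will also use the following consequence of (\ref{eqCum}). A subset of $[n]$ has at most $k^n\leq 2^{(k-1)n}$ ordered partitions into $k$ parts. Summing a geometric series, we obtain for $\rho\leq2^{-n-1}$
\begin{equation}\label{eqSmall}
|m(T)|\leq\rho\ \text{ for all }T\neq\emptyset\quad\Longrightarrow\quad|\kappa(S)|\leq2\rho\ \text{ for all }S\neq\emptyset .
\end{equation}

\section{The threshold for a common ancestor of three variables}\label{secMain}

We begin with a sufficient condition for a pairwise explanation that does not involve the number of observations. The \emph{span} of a non-empty set $S\subseteq[n]$ is $\ell(S)=\max S-\min S+1$.

\begin{Thm}[pairwise explanation of decaying cumulants]$ $\label{thmCons}\\
Assume that for every non-empty $S\subseteq[n]$, with $\ell=\ell(S)$,
\begin{equation}\label{eqDecay}
|\kappa(S)|\leq 2^{-\frac12\ell\log^*\ell-41\ell}.
\end{equation}
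Then $p$ has a pairwise explanation in which all nodes take finitely many values.
\end{Thm}

\noindent The proof is in Appendix \ref{apCons}. For each $S$ it arranges a tree of messages along which the elements of $S$ report to $\min S$, whose mechanism then supplies the value $\kappa(S)$. We have not tried to optimize the constant $41$.

\begin{Cor}[weak dependence has a pairwise explanation]$ $\label{corWeak}\\
If $|m(T)|\leq2^{-\frac12n\log^*n-42n}$ for all $T\neq\emptyset$, then $p$ has a pairwise explanation. This holds in particular for unbiased bits with $I(X_1,\ldots,X_n)\leq2^{-n\log^*n-85n}$.
\end{Cor}
\noindent Proof: The first statement follows from (\ref{eqSmall}) and Theorem \ref{thmCons}. For unbiased bits, $I$ is the Kullback--Leibler divergence of $p$ from the uniform distribution $u$. Pinsker's inequality gives $m(T)^2\leq\big(\sum_x|p(x)-u(x)|\big)^2\leq 2I$ for $T\neq\emptyset$. $\Box$\\

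\noindent For the converse we would like to argue that there are too few pair models. A direct count of parameters cannot show this, because the sources are unrestricted and, by the corollary, the models fill a neighborhood of $u$. Instead we show that after a few variables are discarded, the moments lie very close to one of a limited number of small subspaces. Distances between vectors indexed by sets are always measured in the maximum norm.

\begin{Thm}[approximation of pair models by few subspaces]$ $\label{thmSub}\\
Fix $0<\eta<1/10$, let $n$ be sufficiently large and put $N=\lceil(1-3\eta)n\rceil$. There is a list of at most $2^{2^{N/2}}$ pairs $(W,\Lambda)$, where $W\subseteq[n]$ has $N$ elements and $\Lambda\subseteq\R^{2^W}$ is a linear subspace of dimension at most $2^{(1-\eta)N}$, with the following property. For every pair model $f$ on $[n]$, some pair on the list satisfies
$$
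\mathrm{dist}\big((m_f(T))_{T\subseteq W},\,\Lambda\big)\leq2^{-(\frac12-5\eta)\,n\log^*n}.
$$
\end{Thm}

\noindent The proof is in Appendix \ref{apSub}. It follows that most patterns of signs cannot occur among the moments, even at a very small amplitude.

\begin{Cor}[most sign patterns force a common ancestor]$ $\label{corSigns}\\
Fix $0<\gamma<1/2$ and put $\rho=2^{-\gamma n\log^*n}$. Choose independent uniform signs $\sigma_T$ for the sets $T\subseteq[n]$ with $|T|>n/3$. With probability tending to one as $n\to\infty$, no pair model satisfies
\begin{equation}\label{eqSigns}
|m_f(T)-\rho\sigma_T|\leq\rho/4\qquad\text{for all }|T|>n/3 .
\end{equation}
\end{Cor}
\noindent Proof: Choose $\eta>0$ with $\frac12-5\eta>\gamma$, so that the distance in Theorem \ref{thmSub} is at most $\rho/4$ for large $n$. For a pair $(W,\Lambda)$ on the list, let $\sigma'$ and $\Lambda'$ be the projections of $\sigma$ and $\Lambda$ to the coordinates $T\subseteq W$ with $|T|>n/3$. There are at least $2^{N-1}$ such coordinates, because $N/2>n/3$. If (\ref{eqSigns}) holds for some model, then $\mathrm{dist}(\sigma',\Lambda')\leq1/2$ for some pair on the list.

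To each sign vector within distance $1/2$ of $\Lambda'$ assign a nearest point of $\Lambda'$. These points have norm at most $3/2$ and mutual distances at least $1$. In $\Lambda'$, the open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $2$. So there are at most $4^{\dim\Lambda}$ such sign vectors, and the probability that a model exists is at most
$$
2^{2^{N/2}}\cdot4^{2^{(1-\eta)N}}\cdot2^{-2^{N-1}}\longrightarrow0.\qquad\Box
$$

\begin{Thm}[least dependence that forces a common ancestor]$ $\label{thmMain}\\
As $n\to\infty$,
$$
\varepsilon(n)=2^{-(1+o(1))\,n\log^*n}.
$$
The same is true if the infimum is restricted to distributions in which any $\lfloor n/3\rfloor$ of the variables are mutually independent.
\end{Thm}
\noindent Proof: The lower bound on $\varepsilon(n)$ is Corollary \ref{corWeak}. For the upper bound fix $0<\gamma<1/2$, take $n$ large, and take signs for which the conclusion of Corollary \ref{corSigns} holds. Since $2^n\rho\to0$,
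\begin{equation}\label{eqPsigma}
p_\sigma(x)=2^{-n}\Big(1+\rho\sum_{|T|>n/3}\sigma_Tx_T\Big)
\end{equation}
is a probability distribution. Its marginals on at most $n/3$ variables are uniform. Its remaining moments are $\rho\sigma_T$, so it has no pairwise explanation by Lemma \ref{lemSources}. Jensen's inequality and Parseval's identity give
$$
I(X_1,\ldots,X_n)\leq\log\sum_x2^np_\sigma(x)^2\leq\log(1+2^n\rho^2)\leq2^{n+1-2\gamma n\log^*n}.
$$
The claim follows because $\gamma$ can be arbitrarily close to $1/2$. $\Box$

\section{Structural implications of weak interactions}\label{secApp}

\subsection{Interactions of high order}

We add three remarks on what the results say about discrete random variables.\\

\noindent$\mathbf{(a)}$ The constant $\frac12$ in (\ref{eqDecay}) is optimal. By (\ref{eqSmall}), all cumulants of $p_\sigma$ are at most $2\rho$ in absolute value. Given $0\leq\gamma'<1/2$ and $C\geq0$, choose $\gamma$ between $\gamma'$ and $1/2$. For large $n$, the distribution $p_\sigma$ then satisfies
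$$
|\kappa(S)|\leq2^{-\gamma'\ell\log^*\ell-C\ell}\qquad\text{for all }S\neq\emptyset
$$
and forces a common ancestor of three variables. In particular, exponential decay of cumulants does not guarantee a pairwise explanation, whatever its rate.\\

\noindent$\mathbf{(b)}$ Consider the largest $v$ such that $(1-v')u+v'p$ has a pairwise explanation for every $p$ and every $0\leq v'<v$. It equals $2^{-(\frac12+o(1))n\log^*n}$. One inequality is Corollary \ref{corWeak}. The other holds because $p_\sigma$ is such a mixture with weight $2^n\rho$. The same expression gives the radius, in total variation, of the largest ball around $u$ in which every distribution has a pairwise explanation.\\

\noindent$\mathbf{(c)}$ The ancestor forced by $p_\sigma$ cannot be inferred from the marginals on at most $n/3$ variables, even from all of them together, since they agree with those of $u$. The three variables that share the ancestor are themselves mutually independent.\\

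\noindent\textbf{Example (superposition of pure interactions):} As noted in \cite{SA}, a single pure interaction $p(x)\propto\exp(\beta x_1\cdots x_n)$ has a pairwise explanation for every $\beta$. Now consider
$$
p(x)\propto\exp\Big(\rho\sum_{|T|>n/3}\sigma_Tx_T\Big),\qquad\rho=2^{-\gamma n\log^*n}.
$$
The exponent is bounded by $2^n\rho$. Expanding the exponential shows that the moments of $p$ differ from those of (\ref{eqPsigma}) by $O(4^n\rho^2)=o(\rho)$. Hence for $\gamma>1/2$ and large $n$, every choice of signs has a pairwise explanation. For $0<\gamma<1/2$, almost every choice forces a common ancestor of three variables.

\subsection{Quantum sources}

In a \emph{quantum pair network}, each pair of parties shares a state of a finite-dimensional bipartite system, and the joint state is the tensor product of these states. Party $i$ obtains $X_i$ by a joint measurement on all the systems it holds. Such networks can produce distributions that have no pairwise explanation\,\cite{fritz}. Nevertheless they do not change the threshold, because Theorem \ref{thmSub} does not assume boundedness. The following argument adapts the proof of the quantum Finner inequality by Renou et al.\,\cite{renou}.

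\begin{Prop}[the threshold for quantum sources]$ $\\
The moments of a quantum pair network are those of a pair model. Consequently, Theorem \ref{thmMain} and remarks $(a)$ and $(b)$ remain true with quantum pair networks in place of pairwise explanations.
\end{Prop}
\noindent Proof: Party $i$ is described by a Hermitian operator $A_i$ of norm at most one, and $m(T)$ is the expectation of $\bigotimes_{i\in T}A_i$. After purifying and restricting to supports, the state of each pair has the form $\Omega=\sum_a\sqrt{\omega_a}\,|a\rangle|a\rangle$ with all $\omega_a>0$. Put $\omega=\mathrm{diag}(\omega_a)$. The form $\tr(\omega^{1/2}A\,\omega^{1/2}B)$ is a real inner product on Hermitian matrices, and it is invariant under transposing both arguments. Choose an orthonormal basis $H_0,H_1,\ldots$ in which $H_0$ is the identity. Then
$$
\langle\Omega|H_s\otimes H_t^{\mathsf T}|\Omega\rangle=\tr(\omega^{1/2}H_s\,\omega^{1/2}H_t)=\delta_{st}.
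$$
Use the basis $(H_s)$ at one end of each pair and $(H_s^{\mathsf T})$ at the other, and expand $A_i$ in the resulting product basis. If $\omega^{(i)}$ is the reduced state of party $i$, the coefficients are real and their squares sum to
$$
\tr\big((\omega^{(i)})^{1/2}A_i(\omega^{(i)})^{1/2}A_i\big)\leq\tr(\omega^{(i)}A_i^2)\leq1,
$$
by the Cauchy--Schwarz inequality. Now replace both $H_s$ and $H_s^{\mathsf T}$ by $\psi_s(U_{ij})$, where $U_{ij}$ is uniform on $[0,1]$ and $\psi_0=1,\psi_1,\ldots$ are real orthonormal functions. This turns $A_i$ into a function $f_i$ with $\|f_i\|\leq1$. It preserves all moments, since $\E\psi_s\psi_t=\delta_{st}$.

Thus Corollary \ref{corSigns} applies to quantum pair networks. In the other direction, the model constructed in Appendix \ref{apCons} has finite sources and is therefore a quantum pair network. $\Box$

\section{Discussion}\label{secDisc}

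We have determined, to first order in the exponent, how much dependence is needed before a common ancestor of three observations can be inferred. Together with \cite{SA}, this divides the scale of multi-information of $n$ unbiased bits into three ranges. Above $n/2$ such an ancestor is always present, below $\varepsilon(n)$ it is never required, and in between one has to look at the distribution more closely.

Much of the work following \cite{SA} has sought further necessary conditions for a given structure of ancestors. These include entropic inequalities\,\cite{fritz,chaves}, decompositions of the covariance matrix\,\cite{kela} and the inflation technique\,\cite{inflation}, which eventually detects every fixed incompatible distribution\,\cite{navascues}. The best upper bound on $\varepsilon(n)$ that we know how to extract from this literature comes from Finner's inequality\,\cite{finner}; see \cite{renou} for its use in networks and \cite{readk} for the closely related bounds on read-$k$ families. If no $c+1$ of $n>c$ unbiased bits have a common ancestor, it gives $p(1,\ldots,1)\leq2^{-n/c}$. This fails for the mixture of $u$ with $n$ copies of one fair bit, the latter having weight $2^{1-n/c}$. By convexity the mixture has multi-information at most $n2^{1-n/c}$, so $\varepsilon(n)\leq n2^{1-n/2}$. On the side of sufficient conditions, the closest work is that of Evans\,\cite{evans18}. His analysis of perturbations of the uniform distribution implies that the distributions with a pairwise explanation form a set of full dimension. We are not aware of an earlier estimate for the size of the neighborhood of $u$ that they fill.

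Several of our tools are borrowed. We use the Efron--Stein decomposition\,\cite{efron}, random restrictions as a means of lowering degrees (compare \cite{LMN}), and the Salem--Zygmund method of choosing random signs to obtain polynomials with small maximum\,\cite{kahane}. Corollary \ref{corSigns} is a counting argument in the tradition of Shannon's lower bound for circuits\,\cite{shannon}. Hierarchies of exponentially growing scales, and the resulting iterated logarithms, are familiar from superconcentrators of bounded depth\,\cite{DDPW} and from distributed algorithms\,\cite{linial}.

Three limitations should be noted. First, Theorem \ref{thmSub} takes effect only for extremely large $n$, whereas Theorem \ref{thmCons} holds for all $n$. Second, the distributions $p_\sigma$ are not explicit. Third, we have not settled the corresponding question for common ancestors of $c+1\geq4$ variables. There Corollary \ref{corWeak} and the example above place the threshold between $2^{-n\log^*n-85n}$ and $n2^{1-n/c}$. Our upper bound treats a source as a Hilbert space joining two functions, and sources with more than two children seem to require a further idea.

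\appendix

\section{Proof of Theorem \ref{thmCons}}\label{apCons}

We construct a bounded pair model with finite sources and with the moments of $p$.\\

\noindent\textbf{Scales.} Put $b_0=1$, $b_1=64$ and $b_{k+1}=2^{\sqrt{b_k}}$ for $k\geq1$. This is an increasing sequence of powers of four. For $k\geq1$ we have $\sqrt{b_k}\geq4\tau_k$. Indeed, this holds for $k=1$, and it implies $\sqrt{b_{k+1}}\geq\tau_{k+1}^2\geq4\tau_{k+1}$. Therefore
$$
r(S):=\min\{r:\ell(S)\leq b_r\}\leq\log^*\ell(S).
$$
A \emph{$k$-block} is an interval $\{sb_k+1,\ldots,(s+1)b_k\}$ with integer $s\geq0$. Each $k$-block lies in one $(k+1)$-block. The \emph{$k$-pieces} of a set are its non-empty intersections with $k$-blocks.\\

\noindent\textbf{Messages.} A \emph{message} of level $k$, where $b_k<n$, is a triple $\mu=(A,k,j)$ in which $A\subseteq[n]$ is a non-empty subset of a $k$-block, $j\in[n]$ and $0<\min A-j<b_{k+1}$. Its \emph{sender} is $i=\min A$ and its \emph{receiver} is $j$. For $j<i$, let the source $U_{ij}$ consist of independent uniform signs $u_{i,j,k,a}$, one for each level $k$ and each $a$ in the $k$-block of $i$. Put
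$$
\xi_\mu=\prod_{a\in A}u_{i,j,k,a}.
$$
For a fixed sender and receiver, the variables $\xi_\mu$ are orthonormal and have mean zero.

For a non-empty set $A$ with $\ell(A)\leq b_r$ we define two sets of triples, $\In(A,r)$ and $M(A,r)$. Both are empty if $r=0$. For $r\geq1$, let $A_0,A_1,\ldots,A_s$ be the $(r-1)$-pieces of $A$, where $i=\min A\in A_0$, and put
\begin{align*}
\In(A,r)&=\{(A_t,r-1,i):1\leq t\leq s\}\cup\In(A_0,r-1),\\
M(A,r)&=\{(A_t,r-1,i):1\leq t\leq s\}\cup\bigcup_{t=0}^sM(A_t,r-1).
\end{align*}
We use these only when $r=0$ or $b_{r-1}<n$, so all the triples are messages. Induction on $r$ gives the following facts.
\begin{enumerate}
\item[(M1)] Each element of $A\setminus\{\min A\}$ is the sender of exactly one message of $M(A,r)$. There are no other senders, and all receivers lie in $A$.
\item[(M2)] The messages of $M(A,r)$ with receiver $\min A$ form the set $\In(A,r)$. If $(A',k,j)\in M(A,r)$, those with receiver $\min A'$ form the set $\In(A',k)$.
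\item[(M3)] If $(A',k,j)\in M(A,r)$, then $k<r$ and $A'$ is a $k$-piece of $A$ that does not contain $\min A$.
\end{enumerate}
We abbreviate $M(S)=M(S,r(S))$.\\

\noindent\textbf{The mechanisms.} For $i\in[n]$ and a level $k$ put
$$
F_{i,k}=\sum_{\mu=(A,k,j):\ \min A=i}\epsilon_\mu\,\xi_\mu\prod_{\nu\in\In(A,k)}\xi_\nu ,
$$
with constants $\epsilon_\mu\in\{-1,1\}$ that we now choose. The sum has at most $P=2^{b_k}b_{k+1}$ terms. It involves at most $b_kb_{k+1}+kb_k^2\leq Q:=2b_{k+1}^3$ of the signs that make up the sources. For independent random $\epsilon_\mu$, Hoeffding's inequality and a union bound show that $\max|F_{i,k}|>2\sqrt{PQ}$ has probability at most $2^Q\cdot2e^{-2Q}<1$. Each $\epsilon_\mu$ occurs in only one of the sums, so we can fix all of them in such a way that
$$
|F_{i,k}|\leq3\,b_{k+1}^2\,2^{b_k/2}\qquad\text{everywhere, for all $i$ and $k$.}
$$
Define
$$
\lambda_k=2^{-b_k/2}\,b_{k+1}^{-3},\qquad w(S)=\prod_{\mu=(A,k,j)\in M(S)}\epsilon_\mu\lambda_k ,
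$$
and
\begin{equation}\label{eqF}
f_i=\sum_k\lambda_kF_{i,k}+\sum_{S:\ \min S=i}\frac{\kappa(S)}{w(S)}\prod_{\nu\in\In(S,r(S))}\xi_\nu .
\end{equation}
This function depends only on the sources $U_{ij}$, $j\neq i$.\\

\noindent\textbf{The model is bounded.} The first sum in (\ref{eqF}) is at most $\sum_k3/b_{k+1}<1/2$ in absolute value. For the second, let $\ell=\ell(S)$ and $r=r(S)$. If $k<r$ then $b_k<\ell$, and by (M1) and (M3) the set $M(S)$ contains at most $\ell/b_k+1\leq2\ell/b_k$ messages of level $k$. Hence
$$
\log\frac1{|w(S)|}\leq\sum_{k<r}\frac{\ell+b_k}{2}+6\ell\sum_{k\geq0}\frac{\log b_{k+1}}{b_k}\leq\frac12\ell\log^*\ell+39\ell .
$$
Here we used $\sum_{k<r}b_k\leq2\ell$ and the fact that the last series is $6+\frac18+\frac1{16}+\frac1{256}+\cdots<6.25$. By (\ref{eqDecay}) it follows that $|\kappa(S)/w(S)|\leq4^{-\ell}$. At most $2^{\ell-1}$ sets have minimum $i$ and span $\ell$, so the second sum in (\ref{eqF}) is at most $\sum_{\ell\geq1}2^{\ell-1}4^{-\ell}=1/2$ in absolute value. Thus $|f_i|\leq1$.\\

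\noindent\textbf{The model has the right moments.} Expand $\prod_{i\in T}f_i$. In a term of the expansion, each $i\in T$ makes one of two kinds of choice. Either it \emph{sends} a message $(A,k,j)$ and \emph{expects} the messages $\In(A,k)$, or it becomes the \emph{root} of a set $S$ and expects $\In(S,r(S))$. Each index sends at most one message and expects at most one from any given sender. By orthonormality and the independence of the sources, the product of the $\xi$'s in a term has mean one if the sent messages are exactly the expected ones. Otherwise it has mean zero.

Consider a term with non-zero mean. If $\min S$ is the root of $S$, then repeated use of (M2) shows that all messages of $M(S)$ are sent. By (M1), $S\subseteq T$, and following the receivers from any element of $S$ leads to $\min S$. So the sets of different roots are disjoint. They cover $T$, by induction on the index: a non-root sends a message that is expected by a smaller index, which lies in the set $S$ of some root, and by (M2) that message belongs to $M(S)$. The term therefore determines a partition of $T$ and is determined by it. Conversely, by (M1) and (M2), every partition arises from such a term. The coefficients chosen by the elements of a part $S$ multiply to $w(S)\cdot\kappa(S)/w(S)$. By (\ref{eqCum}),
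$$
m_f(T)=\sum_\pi\prod_{S\in\pi}\kappa(S)=m(T),
$$
and Lemma \ref{lemSources} completes the proof. $\Box$

\section{Proof of Theorem \ref{thmSub}}\label{apSub}

Throughout, $\eta$ is fixed and $n$ is large. Asymptotic estimates depend on $\eta$ but not on the model. There are three steps. We first discard the variables that depend on many others or influence many others. We then show that all but a small set of the remaining mechanisms can be replaced by ones with a short description. Finally we bound what the mechanisms in a small set can contribute.

Let $\E_{ij}$ denote averaging over $U_{ij}$. The Efron--Stein decomposition of $f_i$ is the orthogonal sum $f_i=\sum_Jf_{i,J}$, over the sets $J$ not containing $i$, where
$$
f_{i,J}=\prod_{j\in J}(1-\E_{ij})\prod_{j\notin J\cup\{i\}}\E_{ij}\;f_i .
$$
The \emph{influence} of $j$ on $i$ is $a_{ij}(f)=\sum_{J\ni j}\|f_{i,J}\|^2$. The \emph{restriction} of $f$ to a set $W$ is the pair model on $W$ with the functions $\sum_{J\subseteq W}f_{i,J}$. It has the same moments as $f$ on subsets $T\subseteq W$, because a source with an end outside $W$ occurs in at most one factor of $\prod_{i\in T}f_i$.

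\begin{Lem}[restriction]$ $\label{lemRestr}\\
Every pair model on $[n]$ has a restriction $f$ to a set $W$ of $N$ elements such that
\begin{align}
\sum_{|J|>d}\|f_{i,J}\|^2&\leq\eta^{-1}(1-\eta)^d&&\text{for all }i\in W\text{ and }d\geq0,\label{eqDeg}\\
\sum_{i\in W}a_{ij}(f)&\leq\eta^{-3}&&\text{for all }j\in W.\label{eqInf}
\end{align}
\end{Lem}
\noindent Proof: Let $W_0$ contain each index independently with probability $1-\eta$, and put
$$
z_i=\sum_{J\subseteq W_0}(1-\eta)^{-|J|}\|f_{i,J}\|^2 .
$$
The mean of $z_i$ is $\|f_i\|^2\leq1$. By Markov's inequality there is an outcome in which $W_1=\{i\in W_0:z_i\leq1/\eta\}$ has at least $(1-2\eta)n$ elements. The restriction to $W_1$ satisfies (\ref{eqDeg}). Since $(1-\eta)^{-|J|}\geq\eta|J|$, it also satisfies $\sum_ja_{ij}\leq\eta^{-2}$ for every $i$. So at most $\eta n$ indices $j$ violate (\ref{eqInf}). Choose $W$ among the others. Restricting further only deletes components $f_{i,J}$, so both bounds persist. $\Box$\\

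\noindent Call $B\subseteq W$ \emph{small} if $|B|\leq N/\log N$. There are $2^{o(N)}$ small sets. Let $U_{\partial B}$ be the collection of sources with exactly one end in $B$. For a pair model $g$ on $W$ define
$$
\mathcal E_B(g)=\Big\{\Big(\E\Big[\phi\prod_{i\in S}g_i\Big]\Big)_{S\subseteq W\setminus B}\ :\ \phi\in L^2(U_{\partial B}),\ \|\phi\|\leq1\Big\}.
$$
This set describes everything that can be achieved by changing the mechanisms in $B$.

\begin{Lem}[truncation]$ $\label{lemTrunc}\\
To each pair model $f$ on $W$ satisfying (\ref{eqDeg}) and (\ref{eqInf}) one can assign a pair model $g$ on $W$ satisfying (\ref{eqInf}), and vectors $y_B\in\mathcal E_B(g)$, such that
$$
\Big|\,m_f(T)-\sum_{B\subseteq T,\ B\text{ small}}y_B(T\setminus B)\Big|\leq N^{-N/2}\qquad\text{for all }T\subseteq W.
$$
As $f$ varies, the family $(\mathcal E_B(g))_{B\subseteq W}$ takes at most $2^{2^{o(N)}}$ different values.
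\end{Lem}
\noindent Proof: Put
$$
\theta=2^{-(\log N)^2},\qquad d=\lceil(\log N)^3\rceil,\qquad\delta=(2N)^{-d(d+1)},\qquad D=2\delta^{-2}.
$$

\emph{Construction of $g$.} By adding unused randomness we may assume that each $L^2(U_{ij})$ has infinite dimension. Apply Lemma \ref{lemL2}$(iii)$ with $q=\delta^{-2}$ to both $f_i$ and $f_j$, regarded as kernels acting on $L^2(U_{ij})$. We obtain orthonormal functions $\psi_{ij,0}=1,\psi_{ij,1},\ldots,\psi_{ij,D}$ of $U_{ij}$, the same for both ends, such that the orthogonal projection $P_{ij}$ onto their span satisfies
\begin{equation}\label{eqOp}
\big\|\E_{ij}[\phi\,(1-P_{ij})f_i]\big\|\leq\delta\|\phi\|\qquad\text{for all }\phi\in L^2(U_{ij}),
\end{equation}
and likewise for $f_j$. On functions of several sources, $P_{ij}$ acts in the variable $U_{ij}$. Its range contains the constants, so all the operators $P_{ij}$ and $\E_{ij}$ commute.

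Consider the orthonormal products $\prod_{j\in J}\psi_{ij,s_j}$ with $|J|\leq d$ and $1\leq s_j\leq D$. For each $i$ there are at most $(ND)^d=2^{O((\log N)^{10})}$ of them. The projection of $f_i$ onto their span is
$$
\bar g_i=\sum_{|J|\leq d}\ \prod_{j\in J}P_{ij}\,f_{i,J}.
$$
Obtain $g_i$ by rounding each coefficient of $\bar g_i$ towards zero to a multiple of $2^{-N}$, and put $h_i=f_i-g_i$. Then $\|\bar g_i-g_i\|\leq\theta$, $\|h_i\|\leq1$ and $\|g_{i,J}\|\leq\|f_{i,J}\|$. In particular $g$ is a pair model satisfying (\ref{eqInf}).

\emph{Counting.} There are at most $(2^{N+1}+1)^{N(ND)^d}=2^{2^{o(N)}}$ arrays of rounded coefficients. For $S\subseteq W\setminus B$, each source occurs in at most two factors of $\prod_{i\in S}g_i$, and each source of $U_{\partial B}$ in at most one. By orthonormality, $\E[\prod_{i\in S}g_i\,|\,U_{\partial B}]$ is a combination of orthonormal products of $\psi$'s whose coefficients depend only on the array. The coefficients of $\phi$ on these products range over a Euclidean unit ball. Hence the array determines every $\mathcal E_B(g)$.

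\emph{Expansion.} We have
$$
m_f(T)=\sum_{B\subseteq T}y_B(T\setminus B),\qquad y_B(S):=\E\Big[\prod_{i\in B}h_i\prod_{i\in S}g_i\Big].
$$
Taking $\phi=\E[\prod_{i\in B}h_i\,|\,U_{\partial B}]$ and using Lemma \ref{lemL2}$(ii)$ shows that $y_B\in\mathcal E_B(g)$. We will prove
\begin{equation}\label{eqYB}
|y_B(S)|\leq(3\theta)^{|B|}.
\end{equation}
The sets that are not small then contribute at most $2^N3^N\theta^{N/\log N}=6^NN^{-N}\leq N^{-N/2}$, as required.

\emph{Proof of (\ref{eqYB}).} Telescoping $1-\prod_{j\in J}P_{ij}$ gives
$$
h_i=h_{i,0}+\sum_{1\leq|J|\leq d}\ \sum_{j\in J}h_{i,J,j},\qquad
h_{i,J,j}=(1-P_{ij})\prod_{j'\in J,\ j'<j}P_{ij'}\;f_{i,J},
$$
where $h_{i,0}=\sum_{|J|>d}f_{i,J}+\bar g_i-g_i$. By (\ref{eqDeg}), $\|h_{i,0}\|\leq2\theta$. There are at most $N^d$ pairs $(J,j)$. The function $h_{i,J,j}$ has norm at most one. It depends only on the sources $U_{ij'}$ with $j'\in J$ and has mean zero in each of them. It arises from $(1-P_{ij})f_i$ by orthogonal projections in variables other than $U_{ij}$, so (\ref{eqOp}) gives
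\begin{equation}\label{eqOp2}
\|\E_{ij}[\phi\,h_{i,J,j}]\|\leq\delta\|\phi\|\qquad\text{for all }\phi\in L^2(U_{ij}).
\end{equation}

Expand $y_B(S)$ accordingly. In one term, let $B'$ be the set of $i$ that choose $h_{i,0}$, and let each $i\in B''=B\setminus B'$ choose $(J_i,j_i)$. Give the indices outside $B\cup S$ the factor $1$. If $i,i'\in B''$ satisfy $i'\in J_i$ and $i\notin J_{i'}$, then averaging over $U_{ii'}$ shows that the term is zero. Otherwise the relation $i'\in J_i$ defines an undirected graph on $B''$ with degrees at most $d$. It has an independent set $Z$ with $|Z|\geq|B''|/(d+1)$. For $i\in Z$ we have $J_i\cap Z=\emptyset$, and in particular $j_i\notin Z$.

Go through the elements $i\in Z$ in any order. Each time, delete the factor at $i$ and replace the current factor $F$ at $j_i$ by $\E_{ij_i}[F\,h_{i,J_i,j_i}]$. This preserves the expectation of the product, and every source remains an argument of at most two factors. The only common argument of $F$ and $h_{i,J_i,j_i}$ is $U_{ij_i}$, because $J_i$ contains none of the elements of $Z$ absorbed earlier. Applying (\ref{eqOp2}) for fixed values of the other arguments of $F$ shows that the new factor has norm at most $\delta\|F\|$. At the end, Lemma \ref{lemL2}$(i)$ bounds the term by $(2\theta)^{|B'|}\delta^{|B''|/(d+1)}$. Summing over all terms,
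$$
|y_B(S)|\leq\big(2\theta+N^d\delta^{1/(d+1)}\big)^{|B|}=(2\theta+2^{-d})^{|B|}\leq(3\theta)^{|B|}.\qquad\Box
$$

\noindent The iterated logarithm enters in the last step. Put $R=\lfloor(1-\eta)\log^*N\rfloor$.

\begin{Lem}[contribution of a small set]$ $\label{lemLayers}\\
Let $g$ be a pair model on $W$ satisfying (\ref{eqInf}), and let $B$ be small. There is a subspace of dimension at most $2^{(1-2\eta)N}$ from which every vector of $\mathcal E_B(g)$ has distance at most $2^{-(1-4\eta)RN/2}$.
\end{Lem}
\noindent Proof: \emph{Layers.} For $i\notin A$ write $g_i^A=\prod_{j\in A}\E_{ij}\,g_i$. A \emph{layering} is a sequence $L_1,\ldots,L_R$ of disjoint, possibly empty subsets of $W\setminus B$. Given a layering, put
$$
L_0=B,\qquad B_{-1}=\emptyset,\qquad B_k=L_0\cup\cdots\cup L_k,\qquad L_{R+1}=W\setminus B_R,
$$
and
$$
\tilde g_i=\begin{cases}g_i^{B_{k-2}}-g_i^{B_{k-1}}&\text{if }i\in L_k,\ 1\leq k\leq R,\\[2pt] g_i^{B_{R-1}}&\text{if }i\in L_{R+1}.\end{cases}
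$$
For every $S\subseteq W\setminus B$ we have
\begin{equation}\label{eqLayers}
\E\Big[\phi\prod_{i\in S}g_i\Big]=\sum_{\text{layerings with }L_1,\ldots,L_R\subseteq S}\E\Big[\phi\prod_{i\in S}\tilde g_i\Big].
\end{equation}
To see this, proceed in $R$ rounds. At the start of round $k$, an index $i\in S$ that has not yet been assigned to a layer carries the factor $g_i^{B_{k-2}}$. Write this factor as $(g_i^{B_{k-2}}-g_i^{B_{k-1}})+g_i^{B_{k-1}}$, expand the product, and let $L_k$ consist of the indices that choose the first summand.

Each $\tilde g_i$ is a sum of some of the components $g_{i,J}$, so $\|\tilde g_i\|\leq1$. If $i\in L_k$ with $1\leq k\leq R$, all these sets $J$ meet $L_{k-1}$. Thus (\ref{eqInf}) gives
\begin{equation}\label{eqGrow}
\sum_{i\in L_k}\|\tilde g_i\|^2\leq\sum_{j\in L_{k-1}}\sum_{i\in W}a_{ij}(g)\leq\eta^{-3}|L_{k-1}| .
\end{equation}

\emph{Layers cannot grow quickly.} Define $t_R=R^2$ and $t_{k-1}=2^{t_k^2}$ for $k=R,\ldots,1$. Since $4t_{k-1}^2\leq2^{4t_k^2}$,
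$$
\log^*t_0\leq R+\log^*(4R^2)\leq\log^*N-2
$$
for large $N$, and therefore $t_0\leq\log N$. In particular $|L_0|\leq N/t_0$. Call a layering \emph{thin} if $|L_k|\leq N/t_k$ for all $1\leq k\leq R$.

If a layering is not thin, let $k$ be the first index with $|L_k|>N/t_k$. By (\ref{eqGrow}), the average of $\|\tilde g_i\|^2$ over $L_k$ is at most $\eta^{-3}t_k/t_{k-1}\leq2^{-t_k^2/2}$. The inequality of arithmetic and geometric means gives
$$
\prod_{i\in L_k}\|\tilde g_i\|\leq2^{-t_k^2|L_k|/4}\leq2^{-R^2N/4}.
$$
By Lemma \ref{lemL2}$(i)$, all such layerings together contribute at most $(R+1)^N2^{-R^2N/4}\leq2^{-RN}$ to (\ref{eqLayers}).

In a thin layering, each of $L_1,\ldots,L_R$ has at most $N/R^2$ elements. So the number of thin layerings is at most $\big((eR^2)^{N/R^2}\big)^R=2^{o(N)}$.

\emph{A thin layering has nearly low rank.} Fix a thin layering. For $0\leq k\leq R$, let $V_k$ be the collection of sources with one end in $L_k$ and the other in $L_{k+1}$. Regard $\phi$ as the factor of layer $0$. By construction, a factor of layer $k$ does not depend on sources whose other end lies in a layer of index at most $k-2$. Hence every source outside $V_0,\ldots,V_R$ occurs in the factors of at most one layer and can be averaged within that layer. Put
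$$
\phi_0=\E[\phi\,|\,V_0],\qquad K_k=\E\Big[\prod_{i\in L_k}\tilde g_i\,\Big|\,V_{k-1},V_k\Big],\qquad\Psi_S=\E\Big[\prod_{i\in S\cap L_{R+1}}\tilde g_i\,\Big|\,V_R\Big].
$$
These functions have $L^2$-norm at most one by Lemma \ref{lemL2}$(ii)$. Regard $K_k$ as an integral operator from $L^2(V_{k-1})$ to $L^2(V_k)$, where $L^2$ of an empty collection is $\R$. For $S\supseteq L_1\cup\cdots\cup L_R$ we obtain
$$
\E\Big[\phi\prod_{i\in S}\tilde g_i\Big]=\langle\Psi_S,\,K_R\cdots K_1\phi_0\rangle .
$$
The operators $K_k$ depend neither on $S$ nor on $\phi$. Let $q=\lceil2^{(1-3\eta)N}\rceil$. By Lemma \ref{lemL2}$(iii)$ there are operators $G_k$ of norm at most $q^{-1/2}$ such that $K_k-G_k$ has rank at most $q$. Then
$$
K_R\cdots K_1-G_R\cdots G_1=\sum_{k=1}^RK_R\cdots K_{k+1}(K_k-G_k)G_{k-1}\cdots G_1
$$
has a range $Y$ of dimension at most $Rq$, while $G_R\cdots G_1$ has norm at most $q^{-R/2}$. So for every $\phi$, the contribution of this layering to (\ref{eqLayers}) is within distance $q^{-R/2}$ of the subspace
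$$
\Big\{\big(\mathbf 1[L_1\cup\cdots\cup L_R\subseteq S]\,\langle\Psi_S,y\rangle\big)_{S\subseteq W\setminus B}\ :\ y\in Y\Big\}.
$$
The sum of these subspaces over all thin layerings has dimension at most $2^{o(N)}Rq\leq2^{(1-2\eta)N}$. The total error is at most $2^{o(N)}q^{-R/2}+2^{-RN}\leq2^{-(1-4\eta)RN/2}$. $\Box$\\

\noindent We can now define the list of Theorem \ref{thmSub}. Take any set $W\subseteq[n]$ of size $N$ and any family $(\mathcal E_B)_B$ that occurs for $W$ in Lemma \ref{lemTrunc}. For each small $B$, fix a subspace that approximates $\mathcal E_B$ as in Lemma \ref{lemLayers}. Embed it in $\R^{2^W}$ by sending $y$ to the vector whose entry at $T$ is $y(T\setminus B)$ if $B\subseteq T$, and zero otherwise. Let $\Lambda$ be the sum of the embedded subspaces.

This gives at most $2^n2^{2^{o(N)}}\leq2^{2^{N/2}}$ pairs $(W,\Lambda)$, each with $\dim\Lambda\leq2^{o(N)}2^{(1-2\eta)N}\leq2^{(1-\eta)N}$. By the three lemmas, for every pair model on $[n]$ there is a pair on the list for which the distance in the theorem is at most
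$$
2^{o(N)}2^{-(1-4\eta)RN/2}+N^{-N/2}\leq2^{-(1-5\eta)RN/2}.
$$
Finally, $\log^*N\geq\log^*n-1$ and $(1-5\eta)(1-\eta)(1-3\eta)\geq1-9\eta$. Hence $(1-5\eta)RN\geq(1-10\eta)\,n\log^*n$ for large $n$, which is the required bound. $\Box$

\end{document}
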